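# The Exact Cost of Unsmoothed Bidders in Online Non-parametric Auctions

Claude

*Autonomous unpublished manuscript*

Smooth auctions can be learned online when every bid is smoothed, and regret can be linear when the bids are arbitrary [Durvasula et al., 2023]. A linear lower bound does not say how much revenue is lost, or whether a fixed fraction of the benchmark can still be earned. We determine both quantities. Against worst-case bids we prove the following.

(1) For Myerson-type auctions with $n$ bidders, the minimax regret per round converges to exactly $(1-1/n)^n$, and the best competitive ratio is exactly $1/n$.

(2) For two bidders, the values $1/4$ and $1/2$ hold for the entire class of smooth auctions, randomized ones included.

(3) For three or more bidders, smooth auctions and competition monotone auctions have minimax regret exactly $1/e$ per round and admit no positive competitive ratio.

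These are cases of one formula, which also covers markets in which only some bidders are smoothed. The algorithms for (1) and (2) build their auctions from past bids. This is necessary: an algorithm that draws from a fixed finite set of auctions loses $1/e$ per round already with two bidders.

## 1 INTRODUCTION

An auctioneer without a prior can try to earn as much as the best auction of some class in hindsight. For parametric classes such as posted prices and discretized level auctions, this is possible on every sequence of bids [Blum and Hartline, 2005, Dudík et al., 2020]. Durvasula et al. [2023] extended the theory to non-parametric classes through smoothed analysis [Haghtalab et al., 2021]. They introduced *smooth* auctions, which include the *competition monotone* auctions and hence the auctions of Myerson [1981], and obtained vanishing regret when the bid profile has bounded density. Di Gregorio et al. [2026] study profit maximization in bilateral trade under the same kind of assumption.

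Durvasula et al. also showed that the assumption is needed. With two unsmoothed bidders, every algorithm loses $1/4$ per round against competition monotone auctions. Their adversary hides one bidder's value in the low-order bits of the other's bid. It uses just one threshold and two prices, whereas a smooth auction may use infinitely many of each, so one would expect a more elaborate adversary to do more harm.

The best upper bound that we know of involves no learning. A random price loses at most $1/e$ against the buyer's full value [Bergemann and Schlag, 2008], and a random reserve does the same for many bidders [Koçyiğit et al., 2024]. It guarantees no positive fraction of the benchmark. We therefore ask:

*How much of a non-parametric benchmark can be earned without smoothing, and what does each unsmoothed bidder cost?*

We use approximate regret [Kakade et al., 2009], which Roughgarden and Wang [2019] applied to auctions to get around computational hardness. Here the obstacle is lack of information.

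Our answer draws on two other lines of work. The first is online list learning, where the learner may predict several labels [Moran et al., 2023]. Hanneke et al. [2025] showed that for $k\ge2$, monotone functions with $k+1$ labels are online learnable with lists of size $k$. We use an easy variant of this fact, together with the construction of experts due to Ben-David et al. [2009]. The second is robust pricing over a known finite set of prices [Ball and Queyranne, 2009, Eren and Maglaras, 2010], from which we take the form of our price lotteries. Neither line treats several bidders whose lists compete for one item under incentive constraints.

### 1.1 Our Contributions

Values lie in $[0,1]$. Of the $n\ge2$ bidders, $m\ge1$ are *rough*: the adversary sets their bids. The other bids are *smoothed*, meaning that their conditional joint density is at most $1/\sigma$. Thus $m=n$ is the worst case, and $m=0$ would be the model of Durvasula et al.

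For $\alpha\in(0,1]$, the $\alpha$-regret is $\alpha$ times the benchmark's average revenue, minus the algorithm's average revenue. Define
$$\beta_k(\alpha)=\alpha\Big(1-\frac1{\alpha k}\Big)_+^{k},\qquad \beta_\infty(\alpha)=\lim_{k\to\infty}\beta_k(\alpha)=\alpha e^{-1/\alpha}.$$

**Theorems 4.1 and 5.1 (Informal).** *Let $k$ be given by Table 1. If $m=n$, the minimax $\alpha$-regret converges to $\beta_k(\alpha)$ as the horizon $T$ grows. If $m<n$, it lies between $\beta_k(\alpha)-3\sigma^{1/(n-m)}$ and $\beta_k(\alpha)+o(1)$.*

| Benchmark class | $n=2$ | $n\ge3$, $m=1$ | $n\ge3$, $m\ge2$ |
|---|---|---|---|
| Priority (Myerson-type) auctions | $2$ | $2$ | $\min(m+1,n)$ |
| Competition monotone auctions | $2$ | $2$ | $\infty$ |
| $\Gamma$-smooth auctions, $\Gamma\ge2n$ | $2$ | $\infty$ | $\infty$ |

*Table 1. The value of $k$.*

So the best regret that can be guaranteed for all $\sigma$ is $(1-1/k)^k$ per round. The best competitive ratio, meaning the largest $\alpha$ with $\alpha$-regret at most $o(1)$ for all $\sigma$, is $1/k$.

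**Upper bounds.** With two bidders, the lower bound $1/4$ of Durvasula et al. is tight, even for all randomized $\Gamma$-smooth auctions and any fixed $\Gamma$. Their single threshold is the worst case. With $n$ bidders, a $1/n$ fraction of the best Myerson auction's revenue can be earned on every sequence of real-valued bids. To our knowledge, no positive ratio and no regret below $1/e$ was known for these classes without smoothing.

**Lower bounds.** The three classes behave differently once smoothing is removed. Against priority auctions, each rough opponent adds one to $k$. With at least three bidders, two rough bidders make learning useless against competition monotone auctions, in the sense that a single fixed auction attains the value $\beta_\infty$. Against smooth auctions, one rough bidder is enough. We also show that running Hedge on a fixed finite cover, as in the smoothed setting, cannot improve on $\beta_\infty$ (Proposition 5.3).

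### 1.2 Technical overview

**Two labels per bid.** We replace the benchmark by a finite table applied to monotone labelings of the bids. The breakpoints of a labeling are arbitrary reals and cannot be learned. But once we store one bid with each label, the label of a new bid is that of its left or right stored neighbor. Each bidder's price is then confined to a list that depends only on the other bids. The number $k$ is the length of this list.

**Selling one item to several lists.** A lottery over $k$ prices loses at most $\beta_k$ against one buyer. Running one lottery per bidder can oversell the item, and choosing a single bidder to face her lottery can break truthfulness. We show that at most one bidder is strictly above a price on her list. Moreover, if anyone else could be the benchmark's winner, that bidder is above at most $k-1$ of her prices. The probability set aside for her last price can then go to the competitor.

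**From smoothness to tables.** For two bidders, smoothness of the revenue bounds the variation of each bidder's payments in the other's bid. This yields a table of bounded size. With three bidders, a smooth auction can behave arbitrarily on a face of the cube, and the corresponding statement fails.

## 2 PRELIMINARIES

**Notation.** We write $y_+=\max(y,0)$. Throughout, $T\ge2$, $K\ge2$ is an integer, and $\epsilon=1/K$. We fix $\alpha\in(0,1]$ and write $\beta_k$ for $\beta_k(\alpha)$.

### 2.1 Auctions

An *auction* $M$ is an allocation rule $x:[0,1]^n\to[0,1]^n$ with $\sum_ix_i\le1$ and each $x_i$ nondecreasing in $v_i$. Its payments are
$$p_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(y,v_{-i})\,dy,\tag{1}$$
and $\mathrm{Rev}(M,v)=\sum_ip_i(v)$. These are exactly the dominant strategy incentive compatible, individually rational mechanisms with nonnegative payments [Myerson, 1981]. A convex combination of auctions is an auction, and revenue is linear in $x$. Benchmarks and the auctions played by algorithms are Borel. Bidders are myopic and bid their values.

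In a deterministic auction, the winner $i$ pays $\tau_i(v_{-i})$, the infimum of her winning bids. We set $\tau_i=1$ if she has none.

**Definition 2.1 (Benchmark Classes).**

- A *priority auction* is given by a total order $\prec$ on $[n]\times[0,1]$ that agrees with the usual order on each bidder's bids, and by upward closed sets $E_i\subseteq[0,1]$. The bidder with the highest pair $(i,v_i)$ wins if she is *eligible*, that is, if $v_i\in E_i$. Otherwise nobody wins.
- A deterministic auction is *competition monotone* if a winner still wins when the other bids decrease.
- A set $E\subseteq[0,1]^n$ is *$\Gamma$-smooth* if, for every $h\in\mathbb N$, at most $\Gamma h^{n-1}$ of the $h^n$ closed lattice boxes of side $1/h$ are *mixed*, meaning that they meet both $E$ and its complement. An auction is *$\Gamma$-smooth* if $\{v:\mathrm{Rev}(M,v)\ge c\}$ is $\Gamma$-smooth for all $c\in[0,1]$.

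The last two definitions are those of Durvasula et al. Priority auctions are competition monotone. They include Myerson's auction for every product prior: order the pairs by ironed virtual value, then by bidder index, then by bid.

### 2.2 Adversaries and Approximate Regret

Bidders $1,\dots,m$ are rough. In round $t$, the algorithm chooses an auction $M_t$ based on $v^1,\dots,v^{t-1}$. The adversary, knowing the same history, first chooses the rough bids, possibly at random. It then draws the other $n-m$ bids from a distribution of its choice with density at most $1/\sigma$. When $m=n$ we put $\sigma=1$.

**Definition 2.2 (Minimax $\alpha$-Regret).** *For a class $\mathcal M$ of auctions,*
$$\mathrm{Val}_T(\mathcal M)=\inf_{\text{algorithms}}\ \sup_{\text{adversaries}}\ \mathbb E\Big[\alpha\sup_{M\in\mathcal M}\frac1T\sum_t\mathrm{Rev}(M,v^t)-\frac1T\sum_t\mathrm{Rev}(M_t,v^t)\Big].$$

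If the inner supremum is not measurable, $\mathbb E$ denotes outer expectation.

## 3 TABLES AND SKETCHES

This section solves a one-round problem. We are given a finite description of the benchmark that leaves each rough bid with two possible labels, and we must design one auction that does well against every possibility.

### 3.1 Tame Tables

**Definition 3.1 (Table).** *A table of size at most $N$ is a map $w:[N_1]\times\dots\times[N_n]\to\{0,1,\dots,n\}$, with all $N_i\le N$, such that $w(a)=i\neq0$ is preserved when $a_i$ increases. Let $t_i(a_{-i})$ be the least label $a_i$ with $w(a)=i$, or $\infty$ if there is none. A labeling $b$ is a tuple of nondecreasing maps $b_i:[0,1]\to[N_i]$.*

The deterministic auction $w\circ b$ sells to bidder $w(b_1(v_1),\dots,b_n(v_n))$, where $0$ means no sale. Priority tables and competition monotone tables are defined as in Definition 2.1, with labels in place of bids.

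**Definition 3.2 (Tame Table).** *A table is $k$-tame if the following hold.*

*(T1) If $w(a)=i$ and $w(a')=j$ for distinct bidders $i,j$, then $a_i>a_i'$ or $a'_j>a_j$.*

*(T2) Let $A_j$ be a set of at most two labels for each rough $j$, and a single label for each smoothed $j$. Then each $t_i$ takes at most $k$ values on $\prod_{j\ne i}A_j$, counting $\infty$ as a value.*

**Claim 3.3.** *If $n=2$, every table is $2$-tame. If $m=1$, every competition monotone table is $2$-tame. Every priority table is $\min(m+1,n)$-tame.*

*Proof.* Suppose that (T1) fails, so $a_i\le a'_i$ and $a'_j\le a_j$. Put $u_i=a'_i$, $u_j=a_j$, and $u_l=\min(a_l,a'_l)$ for all other $l$. Passing from $a$ to $u$ raises the label of $i$, keeps that of $j$, and lowers the rest. So $w(u)=i$ if $n=2$ or $w$ is competition monotone. Symmetrically $w(u)=j$, a contradiction.

Property (T2) is immediate in the first two cases. In a priority table, $t_i(a_{-i})=\max(e_i,\max_{j\ne i}t_{ij}(a_j))$, where $e_i$ is the least eligible label of $i$ and $t_{ij}(a_j)$ is her least label that outranks $(j,a_j)$. This maximum equals either its value at $(\min A_j)_{j\neq i}$ or $t_{ij}(\max A_j)$ for some rough $j\ne i$. There are at most $\min(m,n-1)$ such $j$. ∎

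### 3.2 Selling from a Sketch

**Definition 3.4 (Sketch).** *A sketch $S$ for $w$ gives each bidder $i$ a finite set of anchors in $[0,1]$ that contains $\{0,\epsilon,\dots,1\}$, and assigns them nondecreasing labels in $[N_i]$. The candidate set $A_i(s)$ of an anchor $s$ consists of the label of $s$ and, if $i$ is rough and $s<1$, the label of the next anchor.*

Let $\lfloor v_i\rfloor$ be the largest anchor of $i$ that is at most $v_i$. A labeling $b$ *agrees* with $S$ if it gives every anchor its label. The sketch *covers* $(b,v)$ if $b_i(v_i)\in A_i(\lfloor v_i\rfloor)$ for all $i$.

**Theorem 3.5.** *For every $k$-tame table $w$ and sketch $S$ there is an auction $M_{w,S}$ such that*
$$\mathrm{Rev}(M_{w,S},v)\ \ge\ \alpha\,\mathrm{Rev}(w\circ b,v)-\beta_k-\epsilon$$
*whenever $b$ agrees with $S$ and $S$ covers $(b,v)$.*

We begin with the lottery for one buyer. Let $\phi(y)=(\alpha y-\beta_k)_+$. For a set $P=\{y_1<\dots<y_j\}\subseteq[0,1]$, put $y_0=0$ and
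$$Q(P)=\sum_{l=1}^j\frac{\phi(y_l)-\phi(y_{l-1})}{y_l},$$
where $0/0=0$. If price $y_l$ is offered with probability equal to the $l$-th summand, a buyer of value $y_l$ pays $\phi(y_l)$ in expectation.

**Lemma 3.6.** *If $|P|\le k$, then $Q(P)\le1$.*

*Proof.* If $\alpha k\le1$, each summand is at most $\alpha$ and we are done. Otherwise let $r=\beta_k/\alpha>0$. Discard the prices that are at most $r$, since they contribute nothing. Redefine $y_0=r$, and pad the list to length $k$ with copies of $1$. By the AM–GM inequality,
$$Q(P)\le\alpha\sum_{l=1}^k\Big(1-\frac{y_{l-1}}{y_l}\Big)\le\alpha k\,(1-r^{1/k})=1.\qquad∎$$

*Proof of Theorem 3.5.* The allocation will depend only on the anchor profile $c=(\lfloor v_i\rfloor)_i$. Write $A(c)=\prod_iA_i(c_i)$.

*Price lists.* Let $\pi_i(a_{-i})$ be the least anchor $s$ of $i$ with $\max A_i(s)\ge t_i(a_{-i})$, or $\infty$ if there is none. Let
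$$P_i=\{\pi_i(a_{-i}):a\in A(c)\}.$$
This set depends only on $c_{-i}$, and $|P_i|\le k$ by (T2). Anchors $s<s'$ satisfy $\max A_i(s)\le\min A_i(s')$, so
$$\pi_i(a_{-i})<c_i\quad\Longrightarrow\quad t_i(a_{-i})\le\min A_i(c_i).\tag{2}$$
Call bidder $i$ *firm* if $P_i\cap[0,c_i)\ne\emptyset$. We need two facts.

(i) *At most one bidder is firm.* By (2), a firm bidder wins at a profile in $A(c)$ in which she has her lowest candidate label. Two such profiles for different bidders would violate (T1).

(ii) *If a bidder $j\ne i$ wins at some $a\in A(c)$, then $|P_i\cap[0,c_i)|\le k-1$.* Indeed, $t_i(a_{-i})>a_i\ge\min A_i(c_i)$. By (2), the element $\pi_i(a_{-i})$ of $P_i$ is at least $c_i$.

*The allocation.* Put $q_i^-=Q(P_i\cap[0,c_i))$ and $q_i^+=Q(P_i\cap[0,c_i])$. Let $f_i$ be the largest element of $P_i\cap[0,c_i)$, and let $f=\max_if_i$. Let $G$ be the largest value of $\pi_j(a_{-j})$ over bidders $j$ and profiles $a\in A(c)$ with $w(a)=j$. Empty maxima are $0$.

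Start with $x_i=q_i^-$ for all $i$. If $G>f$, choose a bidder $j$ attaining $G$ and increase $x_j$ by
$$\frac{\phi(G)-\phi(f)}{G}.$$
In this case $G\le c_j$, because $j$ wins with a label in $A_j(c_j)$. Since $G\in P_j$ and $G>f_j$, it follows that $G=c_j$.

*Feasibility.* Let $P=P_i\cap[0,c_i)$ for the firm bidder $i$, and $P=\emptyset$ if nobody is firm. If $G\le f$, the total allocation is $Q(P)\le1$ by (i). If $G>f$, it is $Q(P\cup\{G\})$, so it suffices to check that $|P|\le k-1$. This is trivial if $P$ is empty. It follows from (ii) if $j\ne i$, and from $c_i\in P_i$ if $j=i$.

*Monotonicity.* We have $q_i^-\le x_i\le q_i^+$ for every $i$. For the chosen bidder $j$, this holds because $q_j^+-q_j^-=(\phi(G)-\phi(f_j))/G$ and $f_j\le f$. With $c_{-i}$ fixed, $q_i^+$ at one anchor equals $q_i^-$ at the next. Hence $x_i$ is nondecreasing in $v_i$, and $x$ defines an auction $M_{w,S}$.

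*Revenue.* At any bid $y<c_i$, the allocation of $i$ is at most $Q(P_i\cap[0,y])$. So (1) gives
$$p_i(v)\ \ge\ c_i(x_i-q_i^-)+\Big(c_iq_i^--\int_0^{c_i}Q(P_i\cap[0,y])\,dy\Big)=c_i(x_i-q_i^-)+\phi(f_i).$$
Summing over $i$, the revenue is at least $\phi(\max(f,G))\ge\alpha G-\beta_k$.

Finally, suppose that $j$ wins under $w\circ b$ at $v$, and let $a=b(v)\in A(c)$. The anchor $\pi_j(a_{-j})\le G$ has a candidate label that is at least $t_j(a_{-j})$. That label belongs to an anchor no larger than $G+\epsilon$. Since $b$ agrees with $S$, this anchor is a winning bid for $j$. Therefore $\mathrm{Rev}(w\circ b,v)\le G+\epsilon$. ∎

## 4 UPPER BOUNDS

**Theorem 4.1.** *The following bounds hold.*

*(a) For priority auctions, with $k=\min(m+1,n)$,*
$$\mathrm{Val}_T\le\beta_k+O\big((n^2\log(nT/\sigma)/T)^{1/3}\big).$$

*(b) For $n=2$ and the union of the $\Gamma$-smooth and the competition monotone auctions,*
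$$\mathrm{Val}_T\le\beta_2+O\big(((\Gamma+1)\log T/T)^{1/6}\big).$$

*(c) For $m=1$ and competition monotone auctions,*
$$\mathrm{Val}_T\le\beta_2+O_{n,\sigma}\big((\log T/T)^{1/(2n)}\big).$$

*(d) For every class, $\mathrm{Val}_T\le\beta_\infty$.*

Part (d) is the known random reserve argument. Let $r=e^{-1/\alpha}$ and run a second-price auction whose reserve has density $\alpha/y$ on $[r,1]$. Its revenue is at least $\alpha(\max_iv_i-r)$, and no auction earns more than $\max_iv_i$.

**Main proof ideas.** Section 4.1 shows how to compete with a finite family of tame tables under all labelings at once. Sections 4.2 to 4.4 approximate each benchmark class by such a family. A rough bidder can bid next to a decision boundary in every round, so in her coordinate it does not suffice that the error be small on average.

### 4.1 Learning Tables with Unknown Labelings

An *expert* is a rule that chooses an auction from the past bids.

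**Lemma 4.2.** *Let $\mathcal W$ be a finite set of $k$-tame tables of size at most $N$, where $N\ge K$. There is a set $\mathcal E$ of experts with*
$$\ln|\mathcal E|\le\ln|\mathcal W|+O\big(nN\log(nNT/\sigma)\big)$$
*such that the following holds with probability at least $1-1/T$. For every $w\in\mathcal W$ and every labeling $b$, some expert plays $M_{w,S_t}$ in each round $t$, where $b$ agrees with $S_t$, and $S_t$ covers $(b,v^t)$ in all but at most $nN$ rounds.*

*Proof.* Let $D=\lceil nT^3/\sigma\rceil$. Call the multiples of $1/D$ in $[0,1]$ *fine points*, and the sets $[l/D,(l+1)/D)$ *fine intervals*. An expert specifies:

- a table $w\in\mathcal W$, and labels for $0,\epsilon,\dots,1$ for each bidder;
- for each rough bidder and each label, a round or nothing;
- for each smoothed bidder and each label, a fine point or nothing.

The bound on $|\mathcal E|$ follows by counting. In round $t$, the expert's anchors are the multiples of $\epsilon$, the specified fine points, and the rough bids from the specified rounds before $t$. Each carries its specified label. If they form a sketch $S_t$, the expert plays $M_{w,S_t}$. Otherwise it does not sell.

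Given the past, each smoothed bid has density at most $1/\sigma$. So with probability at least $1-nT^2/(D\sigma)\ge1-1/T$, no smoothed bidder bids twice in the same fine interval. Assume this event.

Given $w$ and $b$, take the expert that labels the multiples of $\epsilon$ according to $b$ and makes the following choices whenever they exist. For each label of a rough bidder, it names the first round in which her bid has that label. For each label of a smoothed bidder, it names the least fine point with that label. Then $b$ agrees with every $S_t$.

A rough bidder shows a new label in at most $N$ rounds. In any other round, some anchor $s$ has the same label as her bid. If $s\le v_i^t$, then $\lfloor v_i^t\rfloor$ lies between the two and has that label too. If $s>v_i^t$, the same is true of the anchor after $\lfloor v_i^t\rfloor$. In both cases the label is a candidate.

For a smoothed bidder, $b_i$ is nonconstant on fewer than $N$ fine intervals, so fewer than $N$ of her bids fall in them. Any other bid has the label of some fine point weakly below it, and hence of an anchor weakly below it. It therefore has the label of $\lfloor v_i^t\rfloor$. ∎

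Our algorithm runs Hedge [Freund and Schapire, 1997] on $\mathcal E$ and plays the weighted average of the experts' auctions. On every sequence, its total revenue is within $O(\sqrt{T\ln|\mathcal E|})$ of the best expert's. Combining this with Theorem 3.5 and Lemma 4.2 gives the following.

**Corollary 4.3.** *Against the class of all auctions $w\circ b$ with $w\in\mathcal W$, this algorithm has $\alpha$-regret at most*
$$\beta_k+\epsilon+\frac{nN+1}{T}+O\Big(\sqrt{\ln|\mathcal E|/T}\Big).$$

### 4.2 Priority Auctions

Morgenstern and Roughgarden [2015] approximate Myerson's auction by one with finitely many levels, in expectation under a product prior. We need an approximation at every bid profile. The second case of the next lemma is used in Section 4.3.

**Lemma 4.4.** *Let $M$ sell to the highest bidder in a priority order $\prec$ if she is eligible. Suppose that either*

*(A) $M$ is a priority auction, or*

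*(B) $n=2$, and $i$ is eligible when $v_i\ge\rho_i(v_{3-i})$, where $\rho_1,\rho_2$ are step functions with at most $L$ pieces.*

*Then there are a table $w$ and a labeling $b$ with $\mathrm{Rev}(w\circ b,v)\ge\mathrm{Rev}(M,v)-\epsilon$ for all $v$. In case (A), $w$ is a priority table of size at most $n(K+1)$. In case (B), its size is at most $2(K+2L)$.*

*Proof.* Partition each bidder's range into at most $J$ intervals of length at most $\epsilon$, so that eligibility depends only on the intervals containing the bids. In case (A), $J=K+1$ suffices. In case (B), $J=K+2L$ suffices: cut the range of $i$ also at the values of $\rho_i$ and at the steps of $\rho_{3-i}$.

For each interval $I$ of each bidder $i$, other than her last, consider the pairs that are $\preceq(i,y)$ for some $y\in I$. These initial segments cut the order into at most $nJ$ consecutive *blocks*. The bids of one bidder within one block lie in a single one of her intervals. Her labels are the blocks that she meets, and $b_i(y)$ is the block of $(i,y)$.

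The table selects the bidder in the highest block and sells to her if she is eligible. A tie in a block $B$ is broken first in favor of eligible bidders, then in favor of the larger value of $\ell_i(B)=\inf b_i^{-1}(B)$, and then by index. This is a table in both cases. In case (A), a bidder's eligibility depends only on her own block, so it is a priority table.

Suppose that $i$ wins in $M$ at $v$ and pays $\tau$. Let $B$ be the highest block of the other bidders, so that $b_i(v_i)\ge B$.

If $b_i(v_i)>B$, then $i$ also wins in $w\circ b$. Let $y$ be any winning bid for her in $w\circ b$. It is eligible and $b_i(y)\ge B$. Every bid above $y+\epsilon$ is then eligible and lies in a block above $B$, so it wins in $M$. Hence $\tau\le y+\epsilon$, and she pays at least $\tau-\epsilon$.

If $b_i(v_i)=B$, the tie is won by an eligible bidder $j$ with $\ell_j(B)\ge\ell_i(B)\ge v_i-\epsilon$. Another bidder lies in block $B$, so $j$ pays at least $\ell_j(B)\ge\tau-\epsilon$. ∎

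*Proof of Theorem 4.1(a).* Let $\mathcal W$ consist of the priority tables of size at most $N=n(K+1)$. Such a table is determined by the numbers $N_i$, an interleaving of $n$ chains, and $n$ eligibility thresholds. So $\ln|\mathcal W|=O(nN\log n)$. By Claim 3.3, Corollary 4.3 and Lemma 4.4, the excess over $\beta_k$ is
$$O\Big(\frac1K+\frac{n^2K}T+\sqrt{\frac{n^2K\log(nKT/\sigma)}T}\Big).$$
Take $K$ of order $(T/(n^2\log(nT/\sigma)))^{1/3}$. If this quantity is below $2$, the claim is trivial. ∎

### 4.3 Smooth Auctions with Two Bidders

In this subsection a profile is written $(y,z)$. We treat both bidders as rough, which only strengthens the adversary.

Fix $v^1,\dots,v^T$. For a deterministic auction $M$, let $V(M)$ be the total variation of $\tau_1$ along the sorted bids $v_2^t$, plus that of $\tau_2$ along the sorted bids $v_1^t$.

**Lemma 4.5.** *For every deterministic $M$ there are a table $w$ of size $O(K(1+V(M)))$ and a labeling $b$ with $\mathrm{Rev}(w\circ b,v^t)\ge\mathrm{Rev}(M,v^t)-2\epsilon$ for all $t$.*

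*Proof.* Split the sorted distinct bids $v_2^t$ greedily into maximal runs on which $\tau_1$ oscillates by at most $\epsilon$. A run together with the first point of the next run has variation above $\epsilon$. So there are at most $L=1+KV(M)$ runs. Let $\rho_1$ be a step function with one piece per run, equal to the minimum of $\tau_1$ on that run. Then $\tau_1-\epsilon\le\rho_1\le\tau_1$ at the observed bids. Define $\rho_2$ in the same way.

Declare $(2,z)\prec(1,y)$ if bidder 1 wins at $(y,z')$ for some $z'\ge z$, and $(1,y)\prec(2,z)$ otherwise. The first relation is preserved when $y$ increases or $z$ decreases. Together with the usual order on each bidder's bids, $\prec$ therefore has no 3-cycle and is a total order.

The winner of $M$ is always highest in this order. This is clear for bidder 1. If bidder 2 wins at $(y,z)$, then she wins at $(y,z')$ for all $z'\ge z$, so $(1,y)\prec(2,z)$.

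Consider the auction given by $\prec,\rho_1,\rho_2$. At each $v^t$ where $M$ sells, it sells to the same bidder $i$, at a price of at least $\rho_i\ge\tau_i-\epsilon$. Now apply Lemma 4.4(B). ∎

The next lemma is the only place where smoothness of the auction is used.

**Lemma 4.6.** *If $M$ is $\Gamma$-smooth and $z_0<\dots<z_L$, then*
$$\sum_{l=1}^L\int_0^1|p_1(y,z_l)-p_1(y,z_{l-1})|\,dy\le2\Gamma+1.$$

*Proof.* Let $E$ be a $\Gamma$-smooth set, and take a lattice whose side $1/h$ is smaller than every gap $z_l-z_{l-1}$. If $1_E(y,z_l)\ne1_E(y,z_{l-1})$, then the segment joining these two points meets a mixed box in the column of $y$. A box meets at most two of the $L$ segments above $y$. There are at most $\Gamma h$ mixed boxes, each of width $1/h$, so
$$\sum_l\int_0^1|1_E(y,z_l)-1_E(y,z_{l-1})|\,dy\le2\Gamma.$$
Integrating over the level sets gives the same bound for $\mathrm{Rev}(M,\cdot)$. The function $p_2(y,\cdot)$ is nondecreasing with values in $[0,1]$, so its corresponding sum is at most $1$. Finally, $p_1=\mathrm{Rev}(M,\cdot)-p_2$. ∎

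We now remove randomization. That randomization adds no revenue with two bidders is known [Dobzinski et al., 2011, Papadimitriou and Pierrakos, 2011]. We must also keep the variation bounded.

**Lemma 4.7.** *For every $\Gamma$-smooth $M$ there is a deterministic $M'$ with $V(M')\le2(2\Gamma+1)K^3$ whose average revenue on $v^1,\dots,v^T$ is at least that of $M$ minus $2\epsilon$.*

*Proof.* Let $U(y,z)=\int_0^yx_1(s,z)\,ds$. Define $\tilde x_1(y,z)=x_1(y,z)-U(\epsilon,z)/\epsilon$ for $y\ge\epsilon$, and $\tilde x_1(y,z)=0$ for $y<\epsilon$. Then $0\le\tilde x_1\le x_1$, and $\tilde x_1$ is nondecreasing in $y$. By (1), its payment equals $p_1$ when $y\ge\epsilon$. Define $\tilde x_2$ symmetrically. The auction $\tilde x$ forgoes only the payments of bidders below $\epsilon$, which total at most $\epsilon$.

We have $x_1=p_1/y+U/y$, and $\partial_y(U/y)=p_1/y^2$ almost everywhere. Hence for $y\ge\epsilon$,
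$$\tilde x_1(y,z)=\frac{p_1(y,z)}y+\int_\epsilon^y\frac{p_1(s,z)}{s^2}\,ds .$$
Since $1/s+(1-s)/s^2=1/s^2\le K^2$ for $s\ge\epsilon$, Fubini's theorem gives
$$\|\tilde x_1(\cdot,z)-\tilde x_1(\cdot,z')\|_1\le K^2\,\|p_1(\cdot,z)-p_1(\cdot,z')\|_1.\tag{3}$$

For $u\in(0,1)$, let $M_u$ sell to bidder 1 if $\tilde x_1>u$ and to bidder 2 if $\tilde x_2>1-u$. These events are disjoint, so $M_u$ is a deterministic auction, and its average over $u$ is $\tilde x$. Its threshold $\tau_1^u(z)$ is the length of the initial interval $\{y:\tilde x_1(y,z)\le u\}$. Therefore
$$\int_0^1|\tau^u_1(z)-\tau^u_1(z')|\,du=\|\tilde x_1(\cdot,z)-\tilde x_1(\cdot,z')\|_1 .$$
By (3), Lemma 4.6, and their counterparts for bidder 2, $\int_0^1V(M_u)\,du\le2(2\Gamma+1)K^2$. By Markov's inequality, $V(M_u)\le2(2\Gamma+1)K^3$ outside a set of measure at most $\epsilon$. That set contributes at most $\epsilon$ to the average revenue, so some $u$ outside it has the required revenue. ∎

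*Proof of Theorem 4.1(b).* Competition monotone auctions have monotone thresholds, so $V\le2$ for them. By Lemmas 4.5 and 4.7, on every sequence each benchmark is matched within $4\epsilon$ by some $w\circ b$ with $w$ of size at most $N=O((\Gamma+1)K^4)$.

Let $\mathcal W$ consist of all tables of size at most $N$. They are $2$-tame and are determined by $N_1,N_2,t_1,t_2$, so $\ln|\mathcal W|=O(N\log N)$. By Corollary 4.3, the excess over $\beta_2$ is $O\big(1/K+N/T+\sqrt{N\log(NT)/T}\big)$. Take $K$ of order $(T/((\Gamma+1)\log T))^{1/6}$. Again the claim is trivial if this is below $2$. ∎

### 4.4 Competition Monotone Auctions with One Rough Bidder

*Proof of Theorem 4.1(c).* Let $M$ be competition monotone and let $\Lambda=\{0,\epsilon,\dots,1\}^{n-1}$.

*The table.* For each $g\in\Lambda$ and each bidder $i$, the indicator $x_i(v_1,g)$ is monotone in $v_1$. Together these indicators cut $[0,1]$ into at most $N=n(K+1)^{n-1}+1$ intervals, which are the labels of bidder 1. Label every other bid by rounding it down to a multiple of $\epsilon$. Let $w(a,g)$ be the winner of $M$ at $(v_1,g)$ for $v_1$ with label $a$. This table is competition monotone, and hence $2$-tame. Let $\mathcal W$ be the set of all tables obtained in this way. Then $\ln|\mathcal W|=O_n(K^{2n-2})$.

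*The rounding error.* Almost surely all smoothed bids are below $1$, so they round to a point $g\in\Lambda_0=\{0,\dots,1-\epsilon\}^{n-1}$. Write $g^+=g+(\epsilon,\dots,\epsilon)$, and let $g^{(i)}$ be $g$ with only the coordinate of bidder $i$ raised by $\epsilon$.

Put $\theta_1(a,g)=\tau_1(g)$. For $i\ne1$, let $\theta_i(a,g)$ be the least multiple of $\epsilon$ with which $i$ wins against the other coordinates of $(a,g)$, or $1$ if there is none. Each $\theta_i$ is nondecreasing in $g$, and it is the price that $i$ pays in $w\circ b$. With $a=b_1(v_1)$, we claim that
$$\mathrm{Rev}(M,v)-\mathrm{Rev}(w\circ b,v)\le\sum_{i=1}^n\big(\theta_i(a,g^+)-\theta_i(a,g)\big)+\sum_{i=2}^n\mathbf 1\big[w(a,g^{(i)})=i\ne w(a,g)\big].\tag{4}$$
All terms on the right are nonnegative. If $i$ wins in $M$, she pays at most $\theta_i(a,g^+)$, so the first sum covers the case where she also wins in $w\circ b$. If she does not, then competition monotonicity forces $i\ne1$ and $w(a,g^{(i)})=i$, and the second sum is at least $1$.

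Fix $a$ and average (4) over $g\in\Lambda_0$. Each term of the first sum telescopes along the at most $(n-1)K^{n-2}$ diagonals of $\Lambda_0$, so it has mean at most $(n-1)\epsilon$. The $i$-th indicator is nonzero at most once on each line in direction $i$, so it has mean at most $\epsilon$.

Round the right side of (4) up to a multiple of $\epsilon$ and cap it at $1$. The error is then at most $\Delta(a,g)$, where $\Delta$ belongs to the set $\mathcal D$ of functions $[N]\times\Lambda_0\to\{0,\epsilon,\dots,1\}$ that have mean at most $n^2\epsilon$ for every $a$. We have $\ln|\mathcal D|=O_n(K^{2n-2}\log K)$.

*Uniformity over $M$.* For an expert $e\in\mathcal E$ and $\Delta\in\mathcal D$, let $Z_t^{e,\Delta}$ be the maximum of $\Delta(a,g^t)$ over the candidates $a$ that $e$ assigns to $v_1^t$. Set it to $0$ if $e$ has no sketch. There are at most two candidates, and they are determined before the smoothed bids are drawn. So $Z_t^{e,\Delta}\in[0,1]$ has conditional mean at most $2n^2\epsilon/\sigma$. The Azuma–Hoeffding inequality and a union bound give
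$$\mathbb E\max_{e,\Delta}\frac1T\sum_tZ^{e,\Delta}_t\le\frac{2n^2\epsilon}\sigma+O\Big(\sqrt{\ln(|\mathcal E||\mathcal D|)/T}\Big).$$
On the event of Lemma 4.2, the total rounding error of every $M$ is at most $nN+\max_{e,\Delta}\sum_tZ_t^{e,\Delta}$. Together with Corollary 4.3, this bounds the excess over $\beta_2$ by $O_{n,\sigma}\big(1/K+K^{n-1}\sqrt{\log(KT)/T}\big)$. Take $K$ of order $(T/\log T)^{1/(2n)}$. ∎

## 5 LOWER BOUNDS

Our lower bounds hold for every horizon and use oblivious adversaries. They build on the idea of Durvasula et al. [2023, Section 6] that small bids can signal a large bidder's value to the benchmark while hiding it from the algorithm.

**Theorem 5.1.** *For each class in Table 1 and the corresponding $k$, we have $\mathrm{Val}_T\ge\beta_k$ if $m=n$, and $\mathrm{Val}_T\ge\beta_k-3\sigma^{1/(n-m)}$ if $m<n$.*

Let $\delta=\sigma^{1/(n-m)}$ if $m<n$. If $m=n$, let $\delta>0$ be arbitrarily small. It suffices to prove the bound $\beta_k-3\delta$, and we may assume $\delta<1$. If $\alpha k\le1$, independent uniform bids in $[0,\delta]$ already give this bound. For the entries $k=\infty$, we prove the bound for every large finite $k$ and pass to the limit.

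So let $k$ be finite with $\alpha k>1$. Put $q=1-1/(\alpha k)$ and $\xi_l=q^{k-l}$ for $l\in[k]$. Let $X$ have the equal-revenue distribution on these points, so that $\Pr[X\ge\xi_l]=\xi_1/\xi_l$. No posted price earns more than $\xi_1$ from $X$, and
$$\alpha\,\mathbb EX-\xi_1=q^{k-1}\big(\alpha+\alpha(k-1)(1-q)-1\big)=\alpha q^k=\beta_k.\tag{5}$$

Call bidder $n$ the *buyer*. She bids $Y^t=(1-\delta)X^t+\delta U^t$, where the $X^t$ are copies of $X$, the $U^t$ are uniform on $[0,1]$, and all are independent. Some of the other rough bidders, specified below, submit bids in $[0,\delta]$ determined by $t$ and $X^1,\dots,X^{t-1}$. Everyone else bids independently and uniformly in $[0,\delta]$.

**Lemma 5.2.** *Suppose that almost surely some $M\in\mathcal M$ earns $(1-\delta)X^t$ in every round $t$. Then $\mathrm{Val}_T(\mathcal M)\ge\beta_k-3\delta$.*

*Proof.* The bid $Y^t$ is independent of the past and of the other current bids. Given these, the buyer faces a mixture of posted prices. Since $Y^t\le X^t+\delta$, she pays at most $\xi_1+\delta$ in expectation. The other bidders pay at most $\delta$ in total. By (5), the expected $\alpha$-regret is at least $\beta_k-3\delta$.

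The same bound then holds conditionally on some value of $(X^1,\dots,X^T)$. Under this conditioning all bids are independent, and the smoothed bids of each round have joint density at most $\delta^{-(n-m)}=1/\sigma$. This is an admissible oblivious adversary. ∎

### 5.1 Proof of Theorem 5.1

*Finite entries: one bit per rough bidder.* Here $k-1\le\min(m,n-1)$. Each bidder $l\le k-1$ maintains an interval, initially $[0,\delta]$, and bids its midpoint. After round $t$, she keeps the left half if $X^t\ge\xi_{l+1}$ and the right half otherwise. Let $\vartheta_l$ be the midpoint of her final interval. Then $v_l^t>\vartheta_l$ if and only if $X^t\ge\xi_{l+1}$.

Give the buyer's bid $y$ the score $2\max\{j:(1-\delta)\xi_j\le y\}$, or $0$ if this set is empty. Give bidder $l\le k-1$ the score $2l+1$ on bids above $\vartheta_l$. All other scores are $0$. Order the pairs by score, then index, then bid. Only the buyer is eligible, and only at a positive score.

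This priority auction offers the buyer the price $(1-\delta)\xi_{l+1}$, where $l$ is the largest index with $v_l>\vartheta_l$, or $0$ if there is none. It earns $(1-\delta)X^t$ in round $t$, and it is competition monotone.

It is also $2n$-smooth. For $c>0$, its level set is $\{\tau_n(v_{-n})\ge c\}\cap\{v_n\ge\tau_n(v_{-n})\}$. Up to reflections of coordinates, both sets are upward closed, and such sets are $n$-smooth [Durvasula et al., 2023, Lemma 3.5]. A box that is mixed for the intersection is mixed for one of the two sets. Lemma 5.2 now gives all finite entries of Table 1.

*Competition monotone auctions with $n\ge3$ and $m\ge2$: an antichain.* Let $(v_1^t,v_2^t)=(\delta t/T,\ \delta(1-t/T))$. Sell only to the buyer, at the price
$$\max\{(1-\delta)X^t:\ v_1^t\le v_1,\ v_2^t\le v_2\},$$
where the empty maximum is $0$. This price is nondecreasing in the other bids, so the auction is competition monotone. The $T$ points are pairwise incomparable, so the price in round $t$ is $(1-\delta)X^t$. Lemma 5.2 applies for every $k$.

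*Smooth auctions with $n\ge3$: a face of the cube.* Let $v_1^t=0$ for all $t$. The bids $v_2^t$ are almost surely distinct. If $v_1=0$ and $v_2=v_2^t$ for some $t$, offer the buyer the price $(1-\delta)X^t$. Otherwise do not sell. Every level set with $c>0$ lies in the face $\{v_1=0\}$, which meets $h^{n-1}$ lattice boxes. So the auction is $1$-smooth, and Lemma 5.2 applies for every $k$. ∎

### 5.2 Fixed Covers Do Not Suffice

**Proposition 5.3.** *Let $m=n=2$. Suppose that an algorithm only plays mixtures of auctions from a finite set $\mathcal F$ that is fixed in advance and may depend on $T$. Then its worst-case $\alpha$-regret against priority auctions is at least $\beta_\infty$.*

*Proof.* Fix $\delta>0$ and $k>1/\alpha$. Map each $y\in[0,\delta]$ to the vector of the buyer's payments at $(y,\xi_j)$, indexed by $j\in[k]$ and $M\in\mathcal F$. By the pigeonhole principle, there are $y_1<\dots<y_k$ whose vectors agree to within $\delta$ in every coordinate.

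In each round, independently, present $(y_l,\xi_l)$ with probability $\Pr[X=\xi_l]$. Every $M\in\mathcal F$ collects at most $\xi_1+\delta$ from the buyer in expectation, and at most $\delta$ from bidder 1.

Now give the buyer the score $2l$ from $\xi_l$ up to the next support point, and give bidder 1 the score $2l-1$ from $y_l$ up to the next chosen point. Lower bids have score $0$, and all bids are eligible. This priority auction earns $\xi_l$ at $(y_l,\xi_l)$. By (5), the $\alpha$-regret is at least $\beta_k-2\delta$. Let $\delta\to0$ and $k\to\infty$. ∎

## 6 CONCLUSIONS

For the classes studied here, the cost of unsmoothed bids is set by one number: how many prices the benchmark might still charge a bidder after everything learnable has been learned. With $k$ such prices, the loss is $(1-1/k)^k$ per round and the competitive ratio is $1/k$. Several questions remain.

- *Lower-order terms.* We do not claim that the convergence rates in Theorem 4.1 are optimal.
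- *Moderate noise.* When $m<n$, our bounds meet only as $\sigma\to0$. The exact value for a fixed $\sigma$ is open.
- *Computation.* Our algorithms enumerate all experts. Can the ratio $1/n$ against Myerson auctions be achieved in time polynomial in $n$ and $T$?
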